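# On the Bisimulation Distance Between Nearby Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation for a POMDP may merge histories whose belief states are close in $L_1$, or histories that are close in the bisimulation metric. This paper determines how far the first kind of closeness implies the second. Let $L=\gamma/(1-\gamma)\ge1$ be the effective horizon, and consider beliefs at total variation distance $\epsilon$. With two hidden states, their bisimulation distance is at most $\epsilon$. With three or more, its worst-case order is $\min\{\epsilon L,\ y\sqrt{\ln(e/y)}\}$, where $y=\min\{1,\epsilon\sqrt L\}$. When one belief is a contamination of the other, we also find the exact long-horizon limit. With $N\ge3$ hidden states, a representation based on bisimulation can need of order $L^{(N-1)/2}$ times more values than an $\epsilon$-sufficient one with the same guarantee on action values. Finally, we obtain the sharp order of the adapted total variation between two processes in terms of their ordinary total variation, improving on the known linear bound.

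## 1. Introduction

An agent that learns in a partially observable environment from limited data has to treat different histories as the same state. Merging too many histories causes bias, and merging too few causes overfitting. A criterion is therefore needed for deciding which histories may be merged.

François-Lavet, Rabusseau, Pineau, Ernst and Fonteneau (2019) use $\epsilon$-sufficient statistics, which merge histories with nearby belief states. Their Proposition 2 shows that merged histories have nearly equal optimal action values. They prove it twice, once directly and once through the bisimulation metric $d$ of Ferns, Panangaden and Precup (2004). The second proof infers from the data processing inequality that, for rewards in $[0,1]$,
$$d(b,b')\le\tfrac12\|b-b'\|_1 .\tag{1}$$
This would make every $\epsilon$-sufficient statistic an approximate bisimulation of the same accuracy, whatever the horizon.

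We ask how large the bisimulation distance between two histories merged by an $\epsilon$-sufficient statistic can actually be. Inequality (1) turns out to hold for two hidden states and to fail for three. (Their Proposition 2 stands, by its direct proof.) Our main result is the correct inequality, with a matching lower bound for every accuracy and horizon. Closeness of beliefs forces closeness in the bisimulation metric exactly when $\epsilon$ is small compared with $\sqrt{1-\gamma}$.

Two consequences follow. We determine the worst-case size of a representation based on bisimulation, which is the quantity that enters overfitting bounds. We also sharpen the comparison between adapted and ordinary total variation of Acciaio, Hou and Pammer (2025).

Section 2 gives the definitions. Section 3 states the results and relates them to earlier work. Section 4 builds the worst-case POMDPs, and Section 5 concludes. The longer proofs are in the appendix.

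## 2. Formalization

We consider a POMDP $(\mathcal S,\mathcal A,T,R,\Omega,O,\gamma)$ where

- $\mathcal S$, $\mathcal A$ and $\Omega$ are finite sets of states, actions and observations, with $N=|\mathcal S|$,
- $T(s,a,s')$ is the transition probability and $R(s,a,s')\in[0,1]$ is the reward,
- $O(a,s',\omega)$ is the probability of observing $\omega$ when action $a$ leads to $s'$, and
- $\gamma\in(0,1)$ is the discount factor, with $L=\gamma/(1-\gamma)$.

We write $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### 2.1 Updating a Belief State

Let $K_{a,\omega}(s,s')=T(s,a,s')O(a,s',\omega)$. Taking action $a$ at a belief $b$ gives an expected reward $r(b,a)$. It produces $\omega$ with probability $P_\omega$ and then leads to the belief $b_\omega$, where
$$P_\omega b_\omega=bK_{a,\omega}.$$
For a second belief $b'$ and the same action, we write $P'_\omega$ and $b'_\omega$. The belief after a history $H$ is $b(\cdot\mid H)$.

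### 2.2 Two Criteria for Merging Histories

**Definition 2.1** (François-Lavet et al., 2019). A mapping $\phi$ on histories is *$\epsilon$-sufficient* if $\|b_\phi(\cdot\mid\phi(H))-b(\cdot\mid H)\|_1\le\epsilon$ for every $H$. Here $b_\phi(\cdot\mid\varphi)$ is the average belief of the histories mapped to $\varphi$, under a given distribution.

Histories merged by such a mapping have beliefs with $\mathrm{TV}\le\epsilon$.

**Definition 2.2** (Ferns et al., 2004). The *bisimulation metric* on beliefs is $d=\lim_k d_k$, where $d_0=0$ and
$$d_{k+1}(b,b')=\max_a\Big\{(1-\gamma)|r(b,a)-r(b',a)|+\gamma\min_\lambda\sum_{\omega,\omega'}\lambda(\omega,\omega')\,d_k(b_\omega,b'_{\omega'})\Big\}.$$
The minimum is over couplings $\lambda$ of $P$ and $P'$, and we call it the *transport cost*. A mapping is *$\epsilon$-bisimilar* if any two histories that it merges have beliefs with $d\le\epsilon$.

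The recursion is a monotone contraction. Its fixed point $d$ is a pseudometric with values in $[0,1]$, and adding actions can only increase it. Under either criterion, the optimal action values of merged histories differ by at most $\epsilon/(1-\gamma)$ (François-Lavet et al., 2019, Proposition 2 and Lemma 8).

### 2.3 Measuring the Worst Case

**Definition 2.3.** For a given $\gamma$, let $m_N(\epsilon)$ be the supremum of $d(b,b')$ over POMDPs with $N$ states and beliefs with $\mathrm{TV}(b,b')\le\epsilon$. Let $m_N^+(\theta)$ be the same supremum over beliefs with $b\ge(1-\theta)b'$ coordinatewise.

The second condition says that $b$ is $b'$ contaminated by a fraction $\theta$ of an arbitrary distribution.

For laws $\mu,\nu$ of $n$ symbols from a finite alphabet, the *adapted total variation* is
$$\mathrm{ATV}(\mu,\nu)=1-\sum_{\omega_1,\dots,\omega_n}\prod_{t=1}^n\min\{\mu(\omega_t\mid\omega_{<t}),\nu(\omega_t\mid\omega_{<t})\}.$$
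This is the probability of a disagreement when the symbols are coupled maximally, one at a time. It is the least such probability among bicausal couplings (Acciaio et al., 2025, Lemma 3.2).

## 3. Bisimulation Distance with Partial Observability

### 3.1 Importance of the Horizon

For $\epsilon\in(0,1]$ and $\ell\ge1$, define
$$\psi(\epsilon,\ell)=\min\Big\{\epsilon\ell,\ y\sqrt{\ln(e/y)}\Big\},\qquad y=\min\{1,\epsilon\sqrt\ell\}.$$
This function is nondecreasing in both arguments. The term $\epsilon\ell$ is the smaller one only when $y\le e^{1-\ell}$.

**Theorem 1. "Order of the worst-case distance":** *Let $\gamma\ge1/2$ and $\epsilon\in(0,1]$. Then $m_2(\epsilon)=\epsilon$, and for every $N\ge3$,*
$$\tfrac1{40}\,\psi(\epsilon,L)\le m_N(\epsilon)\le5\,\psi(\epsilon,L).$$

The exact behavior is described by one function. Let
$$g(v)=\int_v^1\frac{(1-u)^2}{u}\,du=\ln\frac1v-\frac32+2v-\frac{v^2}2,$$
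and let $J:[0,\infty)\to[0,1)$ be the inverse of $v\mapsto\int_0^v du/\sqrt{g(u)}$. On $(0,\infty)$ it satisfies
$$J'=\sqrt{g(J)},\qquad J''=-\frac{(1-J)^2}{2J}.\tag{2}$$
Since $g(v)\sim\ln(1/v)$ as $v\to0$, we have $J(x)\sim x\sqrt{\ln(1/x)}$ as $x\to0$.

**Theorem 2. "Exact long-horizon limit":**

*(a) For all $N$, $\gamma$ and $\theta\in[0,1]$, we have $m_N^+(\theta)\le\theta+J(\theta\sqrt L/2)$. For $N\ge3$ and every $x>0$,*
$$\lim_{\gamma\to1}m_N^+(x/\sqrt L)=J(x/2).$$

*(b) For $N\ge4$ and $0<x<1$,*
$$J(x)\le\liminf_{\gamma\to1}m_N(x/\sqrt L)\le\limsup_{\gamma\to1}m_N(x/\sqrt L)\le x+x\sqrt{\ln(1/x)}.$$
*Both ends equal $(1+o(1))\,x\sqrt{\ln(1/x)}$ as $x\to0$.*

*Proof of Theorems 1 and 2.* The upper bounds follow from Proposition 3 below. Suppose that $x=\epsilon\sqrt L<1$. Take $\theta=0$ in (4) and choose $z$ with $J(z)=x$. Since $g(x)\le\ln(1/x)$,
$$m_N(\epsilon)\le3\epsilon+x+x\sqrt{\ln(1/x)}.\tag{3}$$
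This gives the upper bound of Theorem 2(b). For $L\ge1$, the right side of (3) is at most $5x\sqrt{\ln(e/x)}$, and (5) gives $m_N(\epsilon)\le3L\epsilon$. Together with $d\le1$, these give the upper bound of Theorem 1.

If $b\ge(1-\theta)b'$, the last term of (4) vanishes. Letting $z\to0$ gives the upper bound of Theorem 2(a).

The lower bound of Theorem 1 is proved in Section 4.1, the case $N=2$ in Appendix A.2, and the lower bounds of Theorem 2 in Appendix A.3. ∎

The key estimate uses the hockey-stick divergence
$$\mathcal E_\theta(b,b')=\sum_s\big((1-\theta)b'(s)-b(s)\big)_+,\qquad\theta\le1.$$
It equals $\mathrm{TV}(b,b')$ at $\theta=0$.

**Proposition 3.** *In every POMDP, for all beliefs $b,b'$, all $\theta\in[0,1]$ and all $z>0$,*
$$d(b,b')\le\theta+J\big(z+\tfrac12\theta\sqrt L\big)+\big(3+\sqrt L\,J'(z)\big)\,\mathcal E_\theta(b,b'),\tag{4}$$
$$d(b,b')\le(1+L)\theta+(1+2L)\,\mathcal E_\theta(b,b').\tag{5}$$

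The proof is in Appendix A.1.

*Remark.* The data processing inequality does show that the joint laws of observations and hidden state remain within $\epsilon$ of each other. The bisimulation metric, however, can charge for a mismatch of observations at every step. A weak observation incurs a charge proportional to its strength, while the information it reveals is proportional to the square of its strength. About $L$ observations of strength $L^{-1/2}$ therefore incur a total charge of about $\epsilon\sqrt L$.

### 3.2 Size of the Feature Space

**Theorem 4. "Cardinality of a representation":** *Let $N\ge3$, $\gamma\ge1/2$ and $0<\eta<1/2000$.*

*(a) Every POMDP with $N$ states has an $\eta$-sufficient mapping with at most $(40/\eta)^{N-1}$ values, and an $\eta$-bisimilar mapping with at most $(30\sqrt L/\eta)^{N-1}$ values.*

*(b) In some POMDP with $N$ states, two observations and $2^N+N+3$ actions, every $\eta$-bisimilar mapping has at least $\big(\sqrt L/(8000\eta)\big)^{N-1}$ values.*

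The proof is in Appendix A.4. The two kinds of mapping give the same guarantee on action values, yet for fixed $N$ the bisimulation criterion can cost a factor of order $L^{(N-1)/2}$ in cardinality. The overfitting bounds of François-Lavet et al. (2019) and of Hong, Dragan and Levine (2024) grow with this cardinality. Theorem 4 concerns the cardinality only, and is not a lower bound on the overfitting of a given learner.

### 3.3 Consequence for Adapted Total Variation

**Corollary 5.** *If $\mu,\nu$ are laws of $n$ symbols from a finite alphabet and $\mathrm{TV}(\mu,\nu)\le\epsilon$, then*
$$\mathrm{ATV}(\mu,\nu)\le14\,\psi(\epsilon,n).$$
*For every $n$ and $\epsilon$, some such pair on a binary alphabet has $\mathrm{ATV}(\mu,\nu)\ge\psi(\epsilon,n)/10$.*

*Proof.* Let the hidden state be a word of length $n$ together with a clock. One action reveals the next symbol. For each prefix, another action keeps the state and pays 1 exactly when the word starts with that prefix. View $\mu,\nu$ as beliefs and take $L=n$. Lemma 6 below gives $d(\mu,\nu)\ge\gamma^n\mathrm{ATV}(\mu,\nu)\ge\mathrm{ATV}(\mu,\nu)/e$, and Theorem 1 applies. The second claim is Lemma 7. ∎

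**Related work.** Eckstein and Pammer (2024) proved $\mathrm{ATV}\le(2^n-1)\mathrm{TV}$. Acciaio et al. (2025) lowered the factor to $2n-1$ and showed that no smaller linear factor is possible. Inequality (5) is a discounted counterpart of their result. Corollary 5 shows that the linear bound has the right order only when $\mathrm{TV}$ is exponentially small in $n$. At $\mathrm{TV}=1/n$, for example, the linear bound is vacuous, whereas the true order is $\sqrt{(\ln n)/n}$.

Beiglböck and Zona (2025) obtain a factor $\sqrt n$ in terms of relative entropy, which can be infinite however small $\mathrm{TV}$ is. Our proof of Theorem 4(a) uses a Hellinger version of their argument.

A square root of the horizon and a square root of a logarithm also appear in the maximal $L_1$ variation of a bounded martingale (Mertens & Zamir, 1977), which is the closest precedent for Theorem 2. Our problem differs through discounting, the absence of a pointwise bound on the martingale, and the fact that a coupling fails only once. The last feature produces the factor $(1-J)^2$ in (2). Proving a martingale inequality through a special function is the method of Burkholder (1984).

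For POMDPs, Castro, Panangaden and Precup (2009) compare exact bisimulation with trace equivalence. Renault and Venel (2017) note that passing to posterior laws can expand the $L_1$ distance into a larger Kantorovich distance, which is the one-step obstruction to (1). Recent analyses compare histories by a bisimulation metric (Hong et al., 2024), by their beliefs (Zhu & Lu, 2026), or by the laws of future observations (Nixon, 2026). We know of no earlier sharp comparison between the bisimulation metric and the distance between beliefs.

## 4. Worst-Case POMDPs

A *hold action* for a set $B\subseteq\mathcal S$ keeps the state, pays 1 on $B$ and pays 0 elsewhere.

**Lemma 6.** *(a) If there is a hold action for $B$, then $d(b,b')\ge|b(B)-b'(B)|$, whatever that action reveals.*

*(b) Fix a sequence of $n$ actions, and let $\mu,\nu$ be the laws of the observations from $b,b'$. Suppose that any two possible observation sequences of equal length at most $n$, one from each belief and differing only in their last entry, lead to beliefs at distance at least $\alpha$. Then $d(b,b')\ge\alpha\gamma^n\,\mathrm{ATV}(\mu,\nu)$.*

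*Proof.* (a) Under a hold action the posteriors average to the prior. Jensen's inequality and induction give $d_k(b,b')\ge(1-\gamma^k)|b(B)-b'(B)|$.

(b) Suppose that off-diagonal costs are at least $\alpha$ and diagonal costs are at least $\alpha f_\omega$, with $f_\omega\le1$. Every coupling has $\lambda(\omega,\omega)\le\min(P_\omega,P'_\omega)$, so its cost is at least
$$\alpha\Big(\mathrm{TV}(P,P')+\sum_\omega\min(P_\omega,P'_\omega)f_\omega\Big).\tag{6}$$
The bracket equals $\mathrm{ATV}(\mu,\nu)$ when $f_\omega$ is the adapted total variation of the two laws conditioned on the first observation $\omega$. Induction on $n$ gives the claim. ∎

### 4.1 Three Hidden States

The states are $+1$, $-1$ and $\star$, and the observations are $\pm1$. There are hold actions for $\{+1\}$ and for $\{-1\}$. For $\delta\in(0,1]$, the action $\mathsf{test}_\delta$ pays nothing and works as follows.

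- From $\pm1$, the state is redrawn uniformly from $\{+1,-1\}$ and emitted as the observation.
- From $\star$, the state is unchanged and $\omega$ is emitted with probability $(1+\delta\omega)/2$.

Let $[p,\sigma]$ be the belief with mass $p$ on $\star$ and mass $1-p$ on $\sigma\in\{\pm1\}$. A test sends it to $[p_\omega,\omega]$ with probability $P_\omega$, where
$$P_\omega=\frac{1+p\delta\omega}2,\qquad p_\omega=\frac{p(1+\delta\omega)}{1+p\delta\omega}.$$
By Lemma 6(a),
$$d([p,\sigma],[q,-\sigma])\ge1-\min(p,q).\tag{7}$$

A single test already contradicts (1). Apply $\mathsf{test}_1$ to $[\frac13,+1]$ and $[0,+1]$. The observation laws are at total variation distance $\frac16$. The observation $+1$ has common mass $\frac12$ and leads to $[\frac12,+1]$ and $[0,+1]$, which are at distance at least $\frac12$. By (6), $d\ge5\gamma/12$, and this exceeds $\frac13$ when $\gamma>\frac45$.

**Lemma 7.** *Let $\mu,\nu$ be the laws of the observations from $n$ uses of $\mathsf{test}_\delta$, started at $[p,+1]$ and $[0,+1]$. Then*
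$$\mathrm{ATV}(\mu,\nu)\ge\tfrac12np\delta\,\exp\big(-np\delta\,e^{n\delta^2}\big).\tag{8}$$
*For each $\epsilon\in(0,1]$, some $p\le\epsilon$ and some $\delta$ make this at least $\psi(\epsilon,n)/10$.*

*Proof.* Fix a sequence $h$ of length $t<n$, and let $p_i$ be the posterior probability of $\star$ after its first $i$ entries. The stepwise maximal coupling produces $h$ on both sides with probability at least $\mu(h)\prod_{i<t}(1+\delta p_i)^{-1}$. It then disagrees with probability $p_t\delta/2$. Bayes' rule gives $\mu(h)p_t=p\,\mathbb P_\star(h)$, where $\mathbb P_\star$ is the law from state $\star$. Hence
$$\mathrm{ATV}(\mu,\nu)\ge\frac{p\delta}2\sum_{t<n}\mathbb E_\star\exp\Big(-\delta\sum_{i<t}p_i\Big).$$
Put $Z_i=\prod_{j\le i}(1+\delta\omega_j)$. Then $p_i=pZ_i/(1-p+pZ_i)$ is concave in $Z_i$, and $\mathbb E_\star Z_i=(1+\delta^2)^i\in[1,e^{n\delta^2}]$. Thus $\mathbb E_\star p_i\le pe^{n\delta^2}$, and Jensen's inequality gives (8).

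Now take $p=\min\{\epsilon,n^{-1/2}\}$, $y=p\sqrt n$ and $n\delta^2=\min\{n,\frac12\ln(e/y)\}$. Then
$$np\delta\ge\frac{\psi(\epsilon,n)}{\sqrt2},\qquad np\delta\,e^{n\delta^2}\le\sqrt{\tfrac e2\,y\ln(e/y)}\le\sqrt{e/2}.$$
The claim follows because $e^{-\sqrt{e/2}}/(2\sqrt2)>1/10$. ∎

For $L\ge1$ and $n=\lceil L\rceil$, we have $\gamma^n\ge(1+1/L)^{-(L+1)}\ge1/4$. By (7), Lemma 6(b) applies with $\alpha=1$. Lemma 7 then gives $m_3(\epsilon)\ge\psi(\epsilon,L)/40$. Adding unused states gives the lower bound of Theorem 1 for all $N\ge3$.

### 4.2 Two Variants

**One POMDP for all horizons.** The example above is tuned to $\gamma$, but tuning is not needed to rule out continuity uniform in $\gamma$. Take four states $(i,\sigma)$, with a fixed type $i\in\{0,\star\}$ and a register $\sigma=\pm1$. There is a hold action for $\{\sigma=+1\}$, and three actions that pay nothing:

- $\mathsf{load}$ sets $\sigma=+1$ for type $\star$, draws $\sigma$ uniformly for type $0$, and reveals nothing;
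- $\mathsf{stir}$ flips $\sigma$ with probability $1/4$ and reveals nothing;
- $\mathsf{read}$ reveals $\sigma$.

A load, $k$ stirs and a read produce the same observation law as $\mathsf{test}_{2^{-k}}$. Apply Lemma 6 and (8) to $n=4^k$ such blocks, with $p=2^{-k}$. In this single POMDP, we obtain for every $k$ two beliefs with $\mathrm{TV}=2^{-k}$ and $\liminf_{\gamma\to1}d\ge e^{-e}/2$.

**One action.** With more hidden states, control is unnecessary. Let $L\ge1$ and $n=\lceil L\rceil$. The Gilbert–Varshamov bound gives $2^n$ binary codewords of length $8n$ at pairwise Hamming distance at least $2n$. Let the system emit the $n$ observations of Lemma 7, store them in its state, and then pay the corresponding codeword as its next $8n$ rewards. All other rewards are zero.

Different complete observation sequences lead to beliefs at distance at least $2n(1-\gamma)\gamma^{8n}\ge\gamma^{8n}$. Different prefixes of equal length therefore lead to distance at least $\gamma^{9n}$. Lemmas 6(b) and 7 give $d\ge4^{-10}\psi(\epsilon,L)/10$. The same lower bound therefore applies to on-policy bisimulation metrics (Castro, 2020), normalized as $d$ is.

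### 4.3 Discussion on Modeling Conventions

François-Lavet et al. (2019) let $O$ depend only on the state, and their histories contain the rewards. The example of Section 4.1 fits that model. It uses one test, and by Lemma 6(a) the hold actions can share its observation probabilities. Two additional actions that reset the state to suitable distributions make both beliefs reachable.

Our upper bounds for general $N$ use only that the matrices $K_{a,\omega}$ are nonnegative and sum over $\omega$ to a stochastic matrix. They remain valid when rewards count as observations. So do the lower bounds, where only hold actions have informative rewards. The one statement that relies on our convention is $m_2(\epsilon)=\epsilon$.

## 5. Conclusion and Future Works

The bisimulation distance between nearby beliefs can exceed their total variation distance by a factor $\sqrt L$, up to an explicit logarithm, and three hidden states suffice for this. The $L_1$ criterion is therefore the more economical way to merge histories in the worst case, for the same guarantee on action values.

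We have not determined the exact limit in Theorem 2(b) for fixed $x$, nor its leading constant for $N=3$, which our bounds place between $1/2$ and $1$. It also remains open whether a single action and a fixed number of states permit a modulus of continuity independent of the horizon.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

**Sketch of the proof.** We bound $d_k$ by induction, for all $\theta$ at once. After each observation, $\theta$ is updated so as to absorb the likelihood ratio. This makes $\theta$ a martingale and keeps $\mathcal E_\theta$ from growing on average. The concavity of $J$ then pays for the mismatches.

**Notation.** For $t\ge0$, let $W(t)=J(z+t\sqrt L/2)$. Set $c=W'(0)$ and $\Lambda=3+2c$. The function $W$ is increasing with values in $(0,1)$, and (2) gives
$$W''=-\frac{L(1-W)^2}{8W}.$$
Extend it to the real line by $\widetilde W(t)=W(|t|)-2c\,t_-$. This extension is concave and twice continuously differentiable, with $\widetilde W''(t)=W''(|t|)$.

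We show that, for all $b,b'$ and $\theta\in[0,1]$,
$$d_k(b,b')\le\theta+W(\theta)+\Lambda\,\mathcal E_\theta(b,b').\tag{9}$$
Letting $k\to\infty$ then gives (4). The case $k=0$ is clear, so assume (9) for $k$.

**Step 1: negative parameters.** For $t<0$, put $t'=|t|/(1+|t|)\le|t|$. The entries of $(1-t)b'-b$ sum to $|t|$, so
$$\mathcal E_t(b,b')=|t|+(1+|t|)\,\mathcal E_{t'}(b',b)\ge|t|+\mathcal E_{t'}(b',b).\tag{10}$$
Applying (9) to $(b',b,t')$ gives $d_k(b,b')\le|t|+W(|t|)+\Lambda(\mathcal E_t(b,b')-|t|)$. Hence, for every $t\le1$,
$$d_k(b,b')\le t+\widetilde W(t)-t_-+\Lambda\,\mathcal E_t(b,b').\tag{11}$$

**Step 2: data processing.** Every $d_j$ is continuous. This follows by induction, because the law of the posterior is weakly continuous in the prior, and optimal transport with a continuous cost on a compact space is weakly continuous in the marginals. To prove (9) for $k+1$, we may thus assume that $b$ has full support.

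Fix an action $a$. Then $P_\omega=0$ implies $K_{a,\omega}=0$, and we discard such observations. If $P'_\omega=0$, choose $b'_\omega$ arbitrarily. With $\omega$ drawn from $P$, define
$$Y=(1-\theta)\frac{P_\omega-P'_\omega}{P_\omega},\qquad\theta_\omega=\theta+Y\le1,\qquad U=\mathbb E(\theta_\omega)_-.$$
Then $\mathbb EY=0$. Write $\mathcal E=\mathcal E_\theta(b,b')$ and $\mathcal E^\omega=\mathcal E_{\theta_\omega}(b_\omega,b'_\omega)$. We have
$$P_\omega\big((1-\theta_\omega)b'_\omega-b_\omega\big)=\big((1-\theta)b'-b\big)K_{a,\omega}.$$
Take positive parts and sum over states and observations. Since also $\mathcal E^\omega\ge(\theta_\omega)_-$, this gives
$$U\le\mathbb E\,\mathcal E^\omega\le\mathcal E.\tag{12}$$

**Step 3: coupling.** Let $u_\omega$ be the right side of (11) at $(b_\omega,b'_\omega,\theta_\omega)$. Couple $P$ and $P'$ maximally, and use $d_k\le1$ off the diagonal. The transport cost is at most
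$$\sum_\omega(P_\omega-P'_\omega)_++\sum_\omega\min(P_\omega,P'_\omega)u_\omega=\mathbb Eu_\omega+\sum_\omega(P_\omega-P'_\omega)_+(1-u_\omega).\tag{13}$$
If $P_\omega>P'_\omega$, then $\theta_\omega\ge\theta\ge0$, so
$$1-u_\omega\le1-\theta-W(\theta_\omega)\le(1-\theta)(1-W(\theta_\omega)).$$
The last sum in (13) is therefore at most $G=\mathbb E[Y_+(1-W(\theta+Y_+))]$. By (12) and Lemma 8 below, the transport cost is at most
$$\theta+\mathbb E\widetilde W(\theta+Y)-U+\Lambda\mathcal E+G\le\theta+W(\theta)+\frac{W(\theta)+2c\mathcal E}{L}+\Lambda\mathcal E.$$
The rewards differ by at most $\mathrm{TV}(b,b')\le\theta+\mathcal E$. Since $\gamma/L=1-\gamma$,
$$d_{k+1}(b,b')\le\theta+W(\theta)+\big[(1-\gamma)(1+2c)+\gamma\Lambda\big]\mathcal E.$$
The bracket is at most $\Lambda$, which proves (9).

**The linear bound.** Repeat the induction with (5) as the hypothesis. By (10), it extends to all $t\le1$ as
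$$d_k\le(1+L)t+t_-+(1+2L)\mathcal E_t.$$
With $u_\omega$ defined from this bound, the last sum in (13) is at most $\mathbb EY_+=\mathbb EY_-\le\theta+U$. By (12), the transport cost is at most $(2+L)\theta+(3+2L)\mathcal E$. Multiplying by $\gamma$, adding $(1-\gamma)(\theta+\mathcal E)$ and using $\gamma(1+L)=L$ closes the induction. ∎

**Lemma 8.** *Let $\theta\ge0$, and let $Y$ have mean zero and finitely many values. Put $U=\mathbb E(\theta+Y)_-$, $G=\mathbb E[Y_+(1-W(\theta+Y_+))]$ and $C=W(\theta)+2cU$. Then*
$$\mathbb E\widetilde W(\theta+Y)+G-U\le W(\theta)+C/L.$$

*Proof.* For $t\in[0,1]$, let $W_t=W(|\theta+tY|)$. Taylor's formula gives
$$W(\theta)-\mathbb E\widetilde W(\theta+Y)=\frac L8\int_0^1(1-t)\,\mathbb E\Big[\frac{Y^2(1-W_t)^2}{W_t}\Big]dt.\tag{14}$$
By concavity of $\widetilde W$ and the inequality $(\theta+tY)_-\le(\theta+Y)_-$,
$$\mathbb EW_t=\mathbb E\widetilde W(\theta+tY)+2c\,\mathbb E(\theta+tY)_-\le C.$$

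Next, we show that $\mathbb E[|Y|(1-W_t)]\ge2(G-U)$. Positive values of $Y$ contribute at least $G$. If $-2\theta\le Y\le0$, then $W_t\le W(\theta)$. If $Y<-2\theta$, then $Y_-\le2(\theta+Y)_-$. Negative values thus contribute at least
$$(1-W(\theta))(\mathbb EY_--2U)\ge(1-W(\theta))\,\mathbb EY_+-2U\ge G-2U.$$

By Cauchy–Schwarz, the expectation inside the integral in (14) is at least $4(G-U)_+^2/C$. So (14) is at least
$$\frac{L(G-U)_+^2}{4C}\ge G-U-\frac CL.\qquad∎$$

### A.2 Two Hidden States

We use the classical monotonicity of Bayes' rule (see Lovejoy, 1987). Assume that $d_k\le\mathrm{TV}$ and fix an action. After the transition, and before the observation, let the two beliefs give state 2 the probabilities $p\le q$. Then $q-p\le\mathrm{TV}(b,b')$.

The likelihood ratio $O(a,2,\omega)/O(a,1,\omega)\in[0,\infty]$ is stochastically larger under state 2 than under state 1. It is therefore stochastically larger under $q$ than under $p$. Couple the observations so that their likelihood ratios are ordered.

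Posterior odds are prior odds times the likelihood ratio, so the posteriors are ordered too. Their expected distance is then the difference of their means, $q-p$. This gives $d_{k+1}\le\mathrm{TV}$, and hence $m_2(\epsilon)\le\epsilon$. Lemma 6(a) gives equality. ∎

### A.3 Lower Bounds in Theorem 2

**Part (a).** In the POMDP of Section 4.1 with a finite set of tests, let $D(p)=\min_\sigma d([p,\sigma],[0,\sigma])$. By (6) and (7), each available $\delta$ gives $D\ge\mathcal T_\delta D$, where
$$\mathcal T_\delta f(p)=\gamma\Big[\frac{p\delta}2+\frac12f(p_{+1})+\frac{1-p\delta}2f(p_{-1})\Big]=\gamma\Big[\sum_\omega P_\omega f(p_\omega)+\frac{p\delta}2\big(1-f(p_{+1})\big)\Big].$$
Let $D^*(p)$ be the supremum of $D(p)$ over finite sets of tests, so that $D^*(p)\le m_3^+(p)$. Taking unions of such sets shows that $D^*\ge\mathcal T_\delta D^*$ for every $\delta\in(0,1]$.

Fix $\eta\in(0,1)$. Write $z=p\sqrt L/2$ and set $f(p)=J(z)-\eta(1+z)$. Consider a point $p$ with $f(p)>0$. There $z\in[J^{-1}(\eta),1/\eta]$. Abbreviate $J=J(z)$ and choose $\delta$ by
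$$p\delta=\frac{4J}{L(1-J)}.$$
Both $p$ and $\delta$ are $O(L^{-1/2})$, where all implied constants depend only on $\eta$. In particular, $\delta\le1$ for large $L$.

We have $p_\omega-p=\omega p\delta(1-p)/(1+p\delta\omega)$. Under $P$, the increment of $z$ therefore has mean zero and absolute value
$$\frac{2J}{\sqrt L(1-J)}\big(1+O(L^{-1/2})\big).$$
Taylor's formula and (2) give
$$\sum_\omega P_\omega f(p_\omega)=f(p)-\frac JL+O(L^{-3/2}),\qquad\frac{p\delta}2\big(1-f(p_{+1})\big)\ge\frac{2J}L-O(L^{-3/2}).$$
Since $J\ge f(p)+\eta$, it follows that $\mathcal T_\delta f(p)\ge\gamma(1+1/L)f(p)=f(p)$ once $L$ exceeds a threshold depending only on $\eta$.

Let $M=\sup_p(f(p)-D^*(p))_+$. Wherever $f(p)>D^*(p)$, we have $f(p)>0$, so
$$f(p)-D^*(p)\le\mathcal T_\delta f(p)-\mathcal T_\delta D^*(p)\le\gamma M.$$
Hence $M=0$. As $\eta$ is arbitrary,
$$\liminf_{\gamma\to1}D^*(p)\ge J(z_0)\quad\text{whenever }p\sqrt L/2\to z_0.\tag{15}$$
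Taking $p=x/\sqrt L$ proves part (a).

**Part (b).** Add a state $\star'$ that behaves like $\star$ under holds and tests. Add an action that is the same as $\mathsf{test}_1$, except that $\star'$ always emits $-1$. Write $[p,\sigma]'$ for beliefs with $\star'$ in place of $\star$.

The beliefs $[\epsilon,+1]$ and $[\epsilon,+1]'$ have $\mathrm{TV}=\epsilon$. Put $p=2\epsilon/(1+\epsilon)$. The new action sends the first belief to $[p,+1]$ or $[0,-1]$, and the second to $[0,+1]$ or $[p,-1]'$. Each of the four resulting pairs is at distance at least $\min\{D(p),1-p\}$. Thus
$$m_4(\epsilon)\ge\gamma\min\{D^*(p),1-p\}.$$
For $\epsilon=x/\sqrt L$ we have $p\sqrt L/2\to x$, and (15) completes the proof. ∎

### A.4 Proof of Theorem 4

**Part (a).** Let $h(b,b')=\|\sqrt b-\sqrt{b'}\|_2$, so that $\mathrm{TV}\le h$. We first show that $d\le\sqrt{1+L}\,h$. Data processing for the Hellinger distance, applied to the pair $(\omega,s')$, gives
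$$h(P,P')^2+\sum_\omega\sqrt{P_\omega P'_\omega}\;h(b_\omega,b'_\omega)^2\le h(b,b')^2.$$
Assume that $d_k\le\sqrt{1+L}\,h$. By Cauchy–Schwarz, the maximal coupling costs at most
$$h(P,P')+\sqrt{1+L}\sqrt{h(b,b')^2-h(P,P')^2}\le\sqrt{2+L}\;h(b,b').$$
The induction closes because $(1-\gamma)+\gamma\sqrt{2+L}\le\sqrt{1+\gamma(1+L)}=\sqrt{1+L}$.

For $\rho\le1$, take a maximal $(\rho/2)$-separated set on the unit sphere of $\mathbb R^N$. The open balls of radius $\rho/4$ around its points are disjoint and lie in a shell of width $\rho/2$. Comparing volumes bounds its size by $2N(1+4/\rho)^{N-1}\le(20/\rho)^{N-1}$.

Map each history to a point of this set nearest to $\sqrt{b(\cdot\mid H)}$. Merged histories then satisfy $h\le\rho$. The choice $\rho=\eta/\sqrt{1+L}$ gives the $\eta$-bisimilar mapping, since $1+L\le2L$. The choice $\rho=\eta/2$ gives classes of $L_1$ diameter at most $\eta$, and hence an $\eta$-sufficient mapping.

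**Part (b).** Let $n=\lceil L\rceil$ and $\delta=1/(3\sqrt n)$. Take the POMDP of Section 4.1 with the single test $\mathsf{test}_\delta$, and add $N-3$ states that this test leaves unchanged. Add the following actions, which pay nothing and reveal nothing:

- for $B\subseteq\mathcal S$, $\mathsf{merge}_B$ sends $B$ to $\star$ and all other states to $+1$;
- for $s\in\mathcal S$, $\mathsf{push}_s$ moves to $s$ with probability $1/N$ and otherwise keeps the state.

We claim that every pair of beliefs satisfies
$$d(b,b')\ge\tfrac1{2000}\min\{1,\sqrt L\,\mathrm{TV}(b,b')\}.\tag{16}$$

Let $\epsilon=\mathrm{TV}(b,b')$. Merging $\{s:b(s)>b'(s)\}$ or its complement produces $[p,+1]$ and $[q,+1]$, in some order, with $p=q+\epsilon$ and $q\le1/2$. Then apply $n$ tests. Call an observation sequence *good* if all its partial products $Z_t=\prod_{j\le t}(1+\delta\omega_j)$ lie in $[\frac12,2]$. Three facts hold.

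1. After a good sequence, the posterior probabilities of $\star$ differ by
$$\frac{\epsilon Z_t}{(1-p+pZ_t)(1-q+qZ_t)}\ge\frac\epsilon2.$$
The next observation laws are thus at total variation distance at least $\epsilon\delta/4$.
2. One step after a good sequence, $Z_{t+1}\le3$, so the posterior obtained from $q$ is at most $3/4$. By (7), a disagreement at that step leads to distance at least $1/4$.
3. Under fair coins, $Z_t$ is a martingale with variance at most $e^{1/9}-1<1/8$. By Kolmogorov's maximal inequality, the whole sequence is good with probability at least $1/2$. Starting from $[q,+1]$, it is therefore good with probability at least $1/4$.

Let $A$ be the probability that the stepwise maximal coupling has its first disagreement within $n$ steps, immediately after a good sequence. By fact 3, before each step the coupling still agrees on a good sequence with probability at least $\frac14-A$. Fact 1 then gives
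$$A\ge\frac{n\epsilon\delta}{4}\Big(\frac14-A\Big),\qquad\text{so}\qquad A\ge\frac{\min\{1,\epsilon\sqrt n\}}{52}.$$
By fact 2, we can iterate (6) with $\alpha=1/4$, using the lower bound zero once the sequence ceases to be good. This gives $d(b,b')\ge\gamma^{n+1}A/4\ge A/32$, which proves (16).

The push actions act on the simplex $\Delta$ of beliefs by the contractions $b\mapsto(1-1/N)b+\mathbf 1_s/N$. Their images cover $\Delta$, since every belief has a coordinate at least $1/N$. The reachable beliefs are therefore dense in $\Delta$.

Consider an $\eta$-bisimilar mapping with finitely many values. The closures of the belief sets of its classes cover $\Delta$. By (16), each has total variation diameter at most $\rho=2000\eta/\sqrt L$, so it lies in a translate of $\rho(\Delta-\Delta)$. The Rogers–Shephard inequality (1957) gives
$$\mathrm{vol}(\Delta-\Delta)\le\binom{2N-2}{N-1}\mathrm{vol}(\Delta)\le4^{N-1}\,\mathrm{vol}(\Delta).$$
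There are hence at least $(4\rho)^{-(N-1)}=\big(\sqrt L/(8000\eta)\big)^{N-1}$ classes. ∎
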